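# Sharp Error Distribution Bounds for Free Flight Planning on Arbitrary Locally Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an airway network with vertex spacing $h$ and connectivity length $l$, shortest paths exceed the optimal free flight time by $\mathcal O(\varepsilon)$, where $\varepsilon=h+h^2/l^2$. This bound treats each flight separately, but a network serves all origins and destinations at once. We ask how many flights one network can serve badly.

For every $(h,l)$-dense graph, we prove that the share of flights losing more than $r$ is $\mathcal O\big(h^2r^{-3/2}+(h/l)^3r^{-1}\big)$. The vertices need be neither random nor regular, and optimal trajectories need be neither unique nor nondegenerate. For $l\ge\sqrt h$, every such graph therefore serves most flights with error $\mathcal O(h^{4/3})$.

The bound is sharp in all three parameters. It yields the exact worst-case order of the $L^p$ error, $p\neq3/2$, for every smooth wind outside a three-parameter family. We also show that a network can attain the order $\varepsilon$ on average only if the traffic has a hub.

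## 1 Introduction

Shortest path algorithms are a convenient way to search a space of trajectories globally. In free flight planning, one covers the airspace by a graph, finds the fastest path through the given wind, and refines it by continuous optimization if needed [2, 3]. The cost of the graph search depends on how dense the graph must be.

Borndörfer, Danecker, and Weiser [1] studied this question for $(h,l)$-dense graphs. By rounding the optimal trajectory to nearby vertices, they proved an error bound of order $h$ for $l\sim\sqrt h$. A recent finite element approach also comes with a first order bound [4]. Related estimates in terms of vertex spacing are known in manifold learning [5, 6] and motion planning [7]. All of them control the error for each admissible pair of endpoints.

Stronger results have relied on more information about the graph. For random vertices, one can pick waypoints from thin rectangles along the route [8]. For lattices, the frequency of empty thin rectangles is known from the periodic Lorentz gas [9]. Networks can also be built specifically to have small average stretch [10, 11].

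We ask what density alone implies for the traffic as a whole. Suppose an adversary knows the wind and may place the vertices anywhere, subject to $(h,l)$-density. The adversary can spoil a given flight by arranging the vertices in rows slightly tilted against its route. How many flights can be spoiled simultaneously? To our knowledge this has not been studied.

After fixing the setting (Section 2), we bound the error of a flight by the sizes of the vertex-free corridors along its route, and show that no dense vertex set has many large corridors. This bounds the whole error distribution (Section 3). The corridor estimate adapts the Fourier method behind Falconer's bound for exceptional projections [12], which also underlies the frequency splitting in [13]. We then construct graphs attaining the bounds (Section 4). In particular, for smooth winds not of the form $w(z)=\lambda z+b$, the largest $L^p$ error of an $(h,l)$-dense graph has the exact order
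$$h^{4/3}+\varepsilon^{1+1/(2p)},\qquad 1\le p\le\infty,\quad p\ne 3/2 .$$
For $p=\infty$, this shows that the order in [1] is optimal for shortest paths, and not only for rounded ones. For every finite $p$, the order improves.

## 2 Flight planning for all origins and destinations

### 2.1 Continuous: the extremal flow

We normalize the airspeed to one. The wind $w\in C^2(\mathbb R^2,\mathbb R^2)$ has bounded first and second derivatives and satisfies $\sup\|w\|<1$. As in [1], a Lipschitz path $\xi$ has flight time
$$T(\xi)=\int f(\xi,\dot\xi),\qquad f(z,v)=\frac{-v^Tw+\sqrt{(v^Tw)^2+(1-\|w\|^2)\|v\|^2}}{1-\|w\|^2},\quad w=w(z).$$
A *route* is a global minimizer between two points, parametrized by flight time. Write $e(\varphi)=(\cos\varphi,\sin\varphi)^T$, and let $\perp$ denote rotation by $\pi/2$. Every route is an *extremal*, i.e., a solution of Zermelo's equations [14]
$$\dot z=w(z)+e(\varphi),\qquad \dot\varphi=-e(\varphi)^Tw'(z)\,e(\varphi)^\perp . \tag{1}$$

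We replace the heading $\varphi$ by the track angle $\theta=\arg\dot z$. The derivative $\partial\theta/\partial\varphi=(1+w^Te)/\|w+e\|^2$ lies between positive constants. Hence (1) defines a flow $\Phi_t$ on the *states* $(z,\theta)\in\mathbb R^2\times S^1$, generated by a bounded $C^1$ field with bounded derivative. In particular, extremals have bounded acceleration, and the maps $\Phi_t$ are uniformly bi-Lipschitz for bounded $t$.

### 2.2 Discrete: networks and traffic

A *flight* is a pair $(x,y)\in A\times A$, where $A$ is compact and convex with nonempty interior. The *share* $\mathbb P$ of a set of flights is its normalized Lebesgue measure. The routes of all flights lie in a compact set $D$ and take time at most $T_0$. Let $\Omega$ be a compact convex neighborhood of $D$.

**Definition 1** ([1, 2]). A finite digraph $G=(V,E)$ with $V\subset\Omega$ is *$(h,l)$-dense* if every point of $\Omega$ is within distance $h$ of $V$, and any two vertices at distance at most $l+2h$ are joined in both directions.

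For a flight $(x,y)$, we add $x$ and $y$ to $G$ and connect them by the same rule. Edges are flown as straight segments. With $\xi_G$ a fastest graph path and $\gamma$ a route from $x$ to $y$, the *error* is
$$\mathcal E_G(x,y)=T(\xi_G)-T(\gamma).$$

Throughout, $l\le1$, and $\varepsilon:=h+h^2/l^2$ is sufficiently small. The positive constants $c,C$ may change from line to line. They may depend on $w,A,\Omega$ and an exponent $p$, but never on $h,l,G$ or the flight. We write $\asymp$ for equality up to such constants and $|\cdot|$ for Lebesgue measure.

## 3 Error distribution bounds

### 3.1 Adaptive rounding

A waypoint displaced along the route does far less harm than one displaced across it. We therefore search for waypoints in thin rectangles. Put $b=l/20$ and $l_0=b/(4\Lambda)$, where $\Lambda\ge1$ is the constant in (2) below.

**Definition 2.** For $\alpha\ge0$ let $\ell(\alpha)=\min\{\alpha,l_0\}$. The *corridor* $R_\alpha(z,\theta)$ is the closed rectangle centered at $z$ with half-length $\ell(\alpha)$ in direction $e(\theta)$ and half-width $\alpha\ell(\alpha)$. The *clearance* of a state with $z\in D$ is
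$$a(z,\theta)=\min\{\alpha\ge0: R_\alpha(z,\theta)\cap V\ne\emptyset\}.$$
For $z\notin D$ we set $a=0$.

For $\bar\alpha=\max\{\sqrt h,h/l_0\}$, the corridor has half-width $h$ and contains a disc of radius $h$. Thus $a\le\bar\alpha\le C\sqrt\varepsilon$.

**Theorem 1.** *Let $\gamma:[0,T]\to D$ be a route of the flight $(x,y)$, with track angle $\theta(t)$. Then*
$$\mathcal E_G(x,y)\le C\int_0^T a(\gamma(t),\theta(t))^2\,dt .$$

*Proof.* For $v\in V$, let $u(v)$ be its distance from $\gamma$, attained at a time $s(v)$. There is $\Lambda\ge1$, depending only on $w$, such that for $\alpha\le1$, $\ell=\ell(\alpha)$, and $[t-\Lambda\ell,t+\Lambda\ell]\subset[0,T]$,
$$v\in R_\alpha(\gamma(t),\theta(t))\quad\Longrightarrow\quad |s(v)-t|\le\Lambda\ell,\quad u(v)\le\Lambda\alpha\ell. \tag{2}$$
Indeed, optimality of $\gamma$ gives $|s(v)-t|\le C\|\gamma(s(v))-\gamma(t)\|\le 2C\|v-\gamma(t)\|$. Bounded acceleration gives $u(v)\le\alpha\ell+C\ell^2$, and $\ell\le\alpha$.

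We use (2) in the following form.

> $(*)$ Let $I\subset[0,T]$ be a closed interval with $|I|\ge4\Lambda\ell(\alpha)$, where $\alpha\le 1$. If all vertices with $s(v)\in I$ have $u(v)>\Lambda\alpha\ell(\alpha)$, then $a>\alpha$ on the middle half of $I$. In particular, $\int_Ia^2\ge\alpha^2|I|/2$.

We select waypoints in two passes. Their times divide $[0,T]$ into *gaps*. A gap of length $\Delta$ whose end waypoints have distances $u,u'$ from $\gamma$ is assigned the *cost* $\Delta^3+(u^2+u'^2)/\Delta$.

*First pass.* Start with $x$ and $y$ at times $0$ and $T$. Run through the vertices with $u(v)\le b^2$ in order of increasing $u$. Accept $v$ if $s(v)$ differs by more than $\sqrt{u(v)}$ from all previously accepted times. Afterwards:

1. both ends of a gap of length $\Delta$ have $u\le\Delta^2$;
2. if $s(v)$ lies in a gap and $u(v)\le b^2$, then $s(v)$ is within $\sqrt{u(v)}$ of an end of that gap.

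Consider a gap with $\Delta\le8b$. By the first property, its cost is at most $3\Delta^3$. By the second, all vertices with $s(v)$ in its middle half have $u(v)>\Delta^2/64$. Applying $(*)$ to that half with $\alpha=\Delta/(8\Lambda)$ bounds the cost by $C\int a^2$, taken over the gap.

*Second pass.* Split each gap with $\Delta>8b$ into an odd number of equal pieces of length between $b$ and $2b$. Let $P$ be an even-numbered piece. Since $|P|\ge4\Lambda l_0$ and $a\le\bar\alpha$, statement $(*)$ shows that some vertex has $s(v)\in P$ and $u(v)\le\Lambda h$. Among the vertices with $s(v)\in P$, accept one of minimal distance $u_P$.

The second property gives $u_P\ge b^2$. Applying $(*)$ with $\alpha=u_P/b\le1$ gives
$$\int_Pa^2\ge \frac{u_P^2}{2b}.$$
Each new gap has length between $b$ and $6b$, and at least one of its ends comes from the second pass. Its cost is thus at most $Cu_P^2/b$ for one of these ends. Each piece is charged at most twice, so the total cost of all gaps is at most $C\int_0^Ta^2$.

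*Flight time.* Consecutive waypoints are at distance at most $16b+2\max\{b^2,\Lambda h\}<l$, so they form a graph path. Let $\xi$ interpolate them linearly at their times, and put $\eta=\xi-\gamma$. On each gap, $\|\dot\eta\|\le C\Delta+(u+u')/\Delta$. Hence $\int\|\dot\eta\|^2\le C\int a^2$. Moreover,
$$f(\gamma+\eta,\dot\gamma+\dot\eta)\le f(\gamma,\dot\gamma)+f_z\eta+f_v\dot\eta+C(\|\eta\|^2+\|\dot\eta\|^2).$$
For $\|\dot\eta\|\le\|\dot\gamma\|/2$ this is Taylor's theorem, and otherwise it follows from the linear growth of $f$. As in [1], the linear terms integrate to zero because $\gamma$ is a minimizer. Since $\eta(0)=0$ and $T\le T_0$, Poincaré's inequality completes the proof. ∎

### 3.2 Empty corridors in locally dense graphs

A dense vertex set can leave many corridors empty in one direction. The next lemma limits the number of directions in which this can happen at the same place.

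**Lemma 2.** *Let $0<\alpha<\bar\alpha$ and $\delta=\alpha\ell(\alpha)$. There is a function $N\ge0$ with*
$$\int N(z)\,dz\le C\,h^2/\delta^2$$
*such that, for every $z$, the set $\{\theta:a(z,\theta)>\alpha\}$ is covered by at most $N(z)$ arcs of length $\alpha$.*

*Proof.* Tile the plane by closed squares of side $2h$. In each of the at most $Ch^{-2}$ tiles $Q_j\subset\Omega$, choose a vertex $v_j$. Let $\nu_j$ be a point mass of weight $4h^2$ at $v_j$ minus Lebesgue measure on $Q_j$, and put $\nu=\sum_j\nu_j$. We claim that its Fourier transform satisfies
$$\int_{\|\omega\|\le K}|\hat\nu(\omega)|^2\,d\omega\le Ch^2K^2\qquad\text{for all }K>0. \tag{3}$$

Let $\psi\ge0$ be smooth, supported in the unit disc, and of integral one. Put $\psi_K=K^2\psi(K\,\cdot)$. Since $|\hat\psi_K|\ge\cos1$ for $\|\omega\|\le K$, it suffices to bound $\|\psi_K*\nu\|_{L^2}^2$.

- If $Kh\ge1$, the functions $\psi_K*\nu_j$ have $L^2$ norm at most $Ch^2K$, and their supports have bounded overlap.
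- If $Kh<1$, they are bounded by $C(Kh)^3$, because $\nu_j$ has total mass zero. Their supports have area at most $CK^{-2}$ and overlap at most $C(Kh)^{-2}$ times.

In both cases, the Cauchy–Schwarz inequality and summation over $j$ give (3).

Now let $\Theta\subset S^1$ be a maximal $\alpha/2$-separated set. Let $\chi$ be smooth, of integral one, and supported in $[-\frac12,\frac12]\times[-\frac14,\frac14]$. With $\ell=\ell(\alpha)$, define
$$\chi_\theta(z)=\frac1{\ell\delta}\,\chi\Big(\frac{z^Te(\theta)}\ell,\frac{z^Te(\theta)^\perp}\delta\Big),\qquad N=\sum_{\theta\in\Theta}|\chi_\theta*\nu|^2 .$$
Suppose $a(z,\theta')>\alpha$, and choose $\theta\in\Theta$ within $\alpha/2$ of $\theta'$. Then $z-\operatorname{supp}\chi_\theta$ lies in $R_\alpha(z,\theta')$. This corridor is covered by the tiles $Q_j$ and contains no vertex, so $\chi_\theta*\nu(z)=-1$. The covering property follows.

Since $\delta\le\ell$, the rapid decay of $\hat\chi$ gives
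$$|\hat\chi_\theta(\omega)|^2\le C\,(1+\ell|\omega^Te(\theta)|)^{-2}(1+\delta\|\omega\|)^{-3}.$$
Ordering $\Theta$ by angular distance from the line $\mathbb R\omega^\perp$, we obtain
$$\sum_{\theta\in\Theta}(1+\ell|\omega^Te(\theta)|)^{-2}\le C\sum_{k\ge0}(1+k\delta\|\omega\|)^{-2}\le C\Big(1+\frac1{\delta\|\omega\|}\Big).$$
Plancherel's theorem and (3), applied on the annuli $2^{k-1}<\delta\|\omega\|\le2^k$, now yield
$$\int N\le C\frac{h^2}{\delta^2}\sum_{k\in\mathbb Z}\frac{4^k(1+2^{-k})}{(1+2^k)^3}\le C\frac{h^2}{\delta^2}.\qquad∎$$

### 3.3 The share of badly served flights

Define
$$S(r)=\min\Big\{1,\ \frac{h^2}{r^{3/2}}+\frac{(h/l)^3}{r}\Big\}.$$

**Theorem 3.** *Every $(h,l)$-dense graph satisfies $\mathcal E_G\le C\varepsilon$ and*
$$\mathbb P(\mathcal E_G>r)\le C\,S(r)\qquad\text{for all }r>0. \tag{4}$$
*Moreover, for $1\le p\le\infty$ with $p\ne3/2$,*
$$\|\mathcal E_G\|_{L^p(\mathbb P)}\le C\big(h^{4/3}+\varepsilon^{1+1/(2p)}\big). \tag{5}$$
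*For $p=3/2$, the same holds with $h^{4/3}|\log h|^{2/3}$ in place of $h^{4/3}$.*

*Proof.* The uniform bound follows from Theorem 1 and $a\le C\sqrt\varepsilon$.

By Lemma 2, the states with $a>\alpha$ have measure at most $Ch^2/(\alpha\ell(\alpha)^2)$. The case $l_0<\alpha<\bar\alpha$ occurs only if $\bar\alpha=h/l_0$. Consequently,
$$|\{a^2>\sigma\}|\le C\min\{1,h^2\sigma^{-3/2}\}+C\,\frac{h^2}{l^2}\,\sigma^{-1/2}\,\mathbf 1_{\sigma\le(h/l_0)^2}. \tag{6}$$

To pass from states to flights, put
$$W(x,\theta)=\int_0^{T_0}a(\Phi_t(x,\theta))^2\,dt.$$
By Theorem 1, $\mathcal E_G(x,y)\le CW(x,\theta)$ whenever a route from $x$ to $y$ starts with track angle $\theta$. For fixed $x$, the destinations reached with initial angles in a set $\Theta$ lie in a Lipschitz image of $\Theta\times[0,T_0]$. Their area is therefore at most $C|\Theta|$. Integration over $x$ gives
$$\mathbb P(\mathcal E_G>r)\le C\,|\{W>cr\}|. \tag{7}$$

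If $W>2T_0\sigma$, then $\int_0^{T_0}(a^2-\sigma)_+\circ\Phi_t\,dt>T_0\sigma$. Markov's inequality, the bi-Lipschitz property of $\Phi_t$, and (6) imply
$$|\{W>2T_0\sigma\}|\le\frac C\sigma\int_\sigma^\infty|\{a^2>s\}|\,ds\le\frac C\sigma\Big(\frac{h^2}{\sqrt\sigma}+\frac{h^3}{l^3}\Big).$$
Together with (7), this proves (4).

For finite $p$, (7) and Minkowski's inequality give $\|\mathcal E_G\|_{L^p}\le C\|W\|_{L^p}\le C\|a^2\|_{L^p}$. By (6),
$$\|a^2\|_{L^p}^p\le C\int_0^{C\varepsilon}\sigma^{p-1}\min\{1,h^2\sigma^{-3/2}\}\,d\sigma+C(h/l)^{2p+1}.$$
The integral is at most $Ch^{4p/3}$ for $p<3/2$, at most $Ch^2|\log h|$ for $p=3/2$, and at most $Ch^2\varepsilon^{p-3/2}$ for $p>3/2$. Since $h\le\varepsilon$ and $h/l\le\sqrt\varepsilon$, the claims follow. ∎

**Remark 1.** For $l\ge\sqrt h$, the theorem gives
$$\mathbb P(\mathcal E_G>Kh^{4/3})\le CK^{-3/2}.$$
Take any sequence of such graphs with $h=2^{-k}$. By the Borel–Cantelli lemma, almost every flight eventually has error at most $h^{4/3}|\log h|$.

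### 3.4 Traffic without hubs

Origins need not be spread uniformly. Let them follow an arbitrary Borel probability measure $\mu$ on $A$, and let destinations be independent and uniform. We write $\mathbb E_\mu$ for the resulting mean and call an atom of $\mu$ a *hub*.

Fix a Borel choice of routes $\gamma_{xz}$, and let $\theta_x(z)$ be the track angle of $\gamma_{xz}$ on arrival. The following facts are proved in the appendix.

**Lemma 4.**

*(a) At each interior point $z$, the route $\gamma_{xy}$ has track angle $\theta_x(z)$.*

*(b) If there is no hub, then for almost every $z$ the law of $\theta_x(z)$ under $\mu$ has no atoms.*

*(c) The finite measure $\Sigma(Z)=\mathbb E_\mu\int\mathbf 1_Z(x,\gamma_{xy}(t))\,dt$ on $A\times D$ is absolutely continuous with respect to $\mu\otimes dz$.*

**Theorem 5.** *If there is no hub, then $\sup_G\mathbb E_\mu\mathcal E_G=o(\varepsilon)$ as $\varepsilon\to0$, the supremum being over all $(h,l)$-dense graphs.*

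*Proof.* Fix $\eta\in(0,1)$ and put $\alpha=\eta\bar\alpha$. Then $\alpha\ell(\alpha)\ge\eta^2h$, so Lemma 2 gives $\int N\le C\eta^{-4}$.

Let $m_z(\alpha)$ be the supremum of $\mu\{x:\theta_x(z)\in J\}$ over open arcs $J$ of length $2\alpha$. The set $Z=\{(x,z):a(z,\theta_x(z))>\alpha\}$ satisfies, for every $K>0$,
$$(\mu\otimes dz)(Z)\le\int_D\min\{1,N(z)m_z(\alpha)\}\,dz\le K\int_Dm_z(\alpha)\,dz+\frac{C}{\eta^4K}.$$
By Lemma 4(b), the last integral tends to zero with $\varepsilon$. Letting first $\varepsilon\to0$ and then $K\to\infty$ shows that $(\mu\otimes dz)(Z)\to0$ uniformly in $G$. By Lemma 4(c), the same holds for $\Sigma(Z)$.

Finally, Theorem 1 and Lemma 4(a) give $\mathbb E_\mu\mathcal E_G\le C\varepsilon\,(\eta^2+\Sigma(Z))$, and $\eta$ was arbitrary. ∎

## 4 Extremal examples

In this section, $w$ is smooth. All graphs have only the edges required by Definition 1, and these have length at most $2l$.

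### 4.1 Test instances

We call an interior point of $A$ *bending* if some extremal has nonzero curvature there. The appendix shows that bending points exist unless $w(z)=\lambda z+b$ on $A$ for some $\lambda\in\mathbb R$ and $b\in\mathbb R^2$.

Let $\gamma_0$ be an extremal starting at a bending point $x_0$ with nonzero curvature. Since $f$ is a smooth Finsler metric, Whitehead's theorem [15] provides a neighborhood $U\subset A$ of $x_0$ in which distinct points are joined by a unique route, depending smoothly on them. For the route from $x$ to $z$, write $d_x(z)$ for its duration, $\vartheta_x(z)$ for its initial track angle, and $n_x(z)=e(\theta_x(z))$ for its final direction.

Fix a small $t_0>0$. Let $B'$ be a small disc centered at $\gamma_0(t_0)$, and $B$ the concentric disc of half the radius. Let $X,Y$ be much smaller closed discs centered at $x_0$ and $\gamma_0(2t_0)$. We choose them so that, for all $x\in X$, the polar coordinates $(\vartheta_x,d_x)$ are uniformly bi-Lipschitz on $B'$ and
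$$m^T n_x'\,n_x\ge c\quad\text{on }B' \tag{8}$$
for a fixed unit vector $m$. This is possible because $n_x'n_x$ is the curvature vector of the routes from $x$.

The next lemma, also proved in the appendix, describes the fastest graph paths for these flights.

**Lemma 6.** *Let $(x,y)\in X\times Y$ and $\mathcal E=\mathcal E_G(x,y)$. Parametrize $\xi=\xi_G$ by arclength and put $k=\xi'-n_x(\xi)$.*

*(a) We have $\int\|k\|^2\le C\mathcal E$. Moreover, $\xi$ has a subpath in $B$ along which $d_{x_0}$ runs from $t_0$ to $t_0+\rho$, with a fixed $\rho\in(0,1)$.*

*(b) For $z\in\xi\cap B$, the state $(z,\theta_x(z))$ is within $C\sqrt{\mathcal E}$ of a state of $\gamma_{xy}$.*

*(c) In $B$ we have $\frac d{ds}m^Tn_x(\xi)\ge c-C\|k\|$. Each straight piece of length $L$ in $B$ contributes at least $cL^3$ to $\int\|k\|^2$.*

We can now quantify the effect of tilted rows of vertices.

**Lemma 7.** *Let $0<\delta\le h$ and $0<\beta\le c\max\{\sqrt\delta,\delta/l\}$ with $c$ sufficiently small. Let $\phi:B'\to\mathbb R$ have first and second derivatives bounded by $C$, and let $(x,y)\in X\times Y$ satisfy*
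$$\beta\le\tfrac d{dt}\phi(\gamma_{xy}(t))\le C\beta\qquad\text{whenever }\gamma_{xy}(t)\in B'.$$
*Suppose the edges of $\xi_G$ with both ends in $B\cap\{\phi\in\delta\mathbb Z\}$ have total length at least $\lambda$, where $\lambda\le1$. Then $\mathcal E_G(x,y)\ge c\beta^2\lambda$.*

*Proof.* We may assume that $\mathcal E/\beta^2$ is below a small constant. Then Lemma 6(b) gives $c_1\beta\le\phi'n_x\le C_1\beta$ on $\xi\cap B$. Consider one of the edges in question, of length $L$.

If $L\le\delta/(2C_1\beta)$, then along this edge
$$\int\phi'n_x\in[c_1\beta L,\ \delta/2],\qquad\int\phi'\xi'\in\delta\mathbb Z.$$
Hence $\int\|k\|\ge c\beta L$, and so $\int\|k\|^2\ge c\beta^2L$.

A longer edge can exist only if $\beta>\delta/(4C_1l)$. The assumption on $\beta$ then forces $\beta^2\le\delta$, so $L\ge c\beta$. Lemma 6(c) again gives $\int\|k\|^2\ge c\beta^2L$.

Summing over the edges and using Lemma 6(a) proves the claim. ∎

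**Example 1 (too few directions).** This is a version of Jarník's counting argument [16]. Let $V=\Omega\cap ch\mathbb Z^2$ and $(x,y)\in X\times Y$. Put $\sigma=K\sqrt{\mathcal E}$ with a large constant $K$.

The subpath from Lemma 6(a) has length at least $c$. By Lemma 6(a) and (c), apart from a portion of length at most $C/K^2+C\mathcal E^{1/3}$, it runs on edges of length at most $\sigma$ and satisfies $\|k\|\le\sigma$. These edges have at most $C(\sigma/h)^2$ directions.

By Lemma 6(c), $m^Tn_x(\xi)$ increases by at least $c(s'-s)-C\sqrt{\mathcal E}$ between parameters $s<s'$ of the subpath. So each direction can be used with $\|k\|\le\sigma$ only within a parameter interval of length $C\sigma$. It follows that $c\le C\sigma^3/h^2$, that is,
$$\mathcal E_G\ge ch^{4/3}\quad\text{on }X\times Y. \tag{9}$$

**Example 2 (tilted fans).** Let $\lambda=\rho$, or let $C(l+\sqrt\varepsilon)\le\lambda\le\rho$ with $C$ large. Put $\delta=ch$ and then $\beta=c\sqrt\varepsilon$, with small constants, so that $\beta$ is admissible in Lemma 7. Let $x(\sigma)$ be the unit speed line through $x(0)=x_0$ normal to $\gamma_0$. For $0\le j<\lfloor\rho/\lambda\rfloor$, put $x_j=x(j\beta)$ and
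$$B_j=\{z\in B: j\lambda\le d_{x_0}(z)-t_0<(j+1)\lambda\},\qquad\phi_j=\vartheta_{x_j}+2\beta d_{x_j}.$$
All $x_j$ lie near the center of $X$.

In $B_j$, take as vertices the points with $(\phi_j,d_{x_j})\in\delta\mathbb Z^2$. Elsewhere in $\Omega$, take the points of $\delta\mathbb Z^2$. Every disc of radius $h$ centered in $\Omega$ contains a disc of comparable radius within one of these regions, so the graph is $(h,l)$-dense.

Let $F_j$ consist of the flights $(x,y)\in X\times Y$ for which $x$ lies on the route from some $x(\sigma)$ to $y$ with $|\sigma-j\beta|\le c_2\beta$, where $c_2$ is small. For fixed $y$, the map $(\sigma,t)\mapsto\gamma_{x(\sigma)y}(t)$ is bi-Lipschitz near $(0,0)$. Hence the sets $F_j$ are disjoint, and each has share at least $c\beta$.

Along the route of a flight in $F_j$, the function $\phi_j$ grows at rate $2\beta+\mathcal O(c_2\beta)\in[\beta,3\beta]$ in $B'$. Its graph path crosses $B_j$ in a subpath of length at least $c\lambda$. The two incomplete edges at the ends of this subpath have length at most $\min\{2l,C\varepsilon^{1/3}\}$, which is small compared to $\lambda$. Lemma 7 therefore yields
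$$\mathbb P(\mathcal E_G>c\varepsilon\lambda)\ge c\sqrt\varepsilon/\lambda. \tag{10}$$
Note also that $\{x_0\}\times Y\subset F_0$.

**Example 3 (many families of rows).** Suppose that
$$w(z)=\big(\sqrt{1-z_1^2},\,0\big)^T \tag{11}$$
near an interior point $x_0$ of $A$ whose first coordinate lies in $(0,1)$. This point is bending by the criterion in the appendix. With $\Psi(z)=e(z_2)/z_1$, direct calculation gives
$$f(z,v)=\|\Psi'(z)v\|-\frac{\sqrt{1-z_1^2}}{z_1^2}\,v_1 .$$
The last term is an exact differential, so $\Psi$ maps short routes near $x_0$ to straight segments. We exploit the rational directions of a lattice, as in the projection examples of Kaufman and Mattila [17].

Take the vertices $\Psi^{-1}(ch\mathbb Z^2)$ in $B$, and a Cartesian grid elsewhere. For $Ch^{4/3}\le r\le2h$, put $q=q_0\lceil h/r\rceil$ with a large constant $q_0$, and $\beta=c\sqrt{h/q}\asymp\sqrt r$. For each primitive $g\in\mathbb Z^2$ with $q\le\|g\|\le2q$, the function $\phi_g=g^T\Psi/\|g\|$ maps the vertices in $B$ into $\delta_g\mathbb Z$, where $\delta_g\asymp h/q$.

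Let $\zeta$ be the unit direction of $\Psi(y)-\Psi(x)$. By Lemma 7, a flight in $X\times Y$ has error at least $cr$ if
$$C_2\beta\le\zeta^Tg/\|g\|\le2C_2\beta,$$
with a suitable constant $C_2$. This holds on an arc of directions $\zeta$ of length $\asymp\beta$, located within $C\beta$ of $g^\perp/\|g\|$.

On $X\times Y$, the direction $\zeta$ has density at least $c$ on some fixed arc. At least $cq^2$ of the directions $g^\perp/\|g\|$ lie in the middle half of that arc, and they are $1/(4q^2)$-separated. Since $\beta q^2\asymp h^2r^{-3/2}$ is small, the associated arcs are disjoint. Thus
$$\mathbb P(\mathcal E_G>cr)\ge cq^2\beta\ge c\,h^2r^{-3/2}. \tag{12}$$

### 4.2 Results

**Theorem 8.** *Let $w$ be smooth, and take suprema over all $(h,l)$-dense graphs.*

*(a) Unless $w(z)=\lambda z+b$ on $A$,*
$$\sup_G\|\mathcal E_G\|_{L^p(\mathbb P)}\asymp h^{4/3}+\varepsilon^{1+1/(2p)}\qquad\text{for }1\le p\le\infty,\ p\ne3/2.$$

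*(b) If $\mu$ has a hub at a bending point, then $\sup_G\mathbb E_\mu\mathcal E_G\asymp\varepsilon$, with constants depending also on $\mu$.*

*(c) For a wind as in (11), the bound (4) is sharp throughout:*
$$\sup_G\mathbb P(\mathcal E_G>cr)\ge c\,S(r)\qquad\text{for all }0<r\le\varepsilon.$$

*Proof.* The upper bounds are in Theorem 3. The lower bound in (a) follows from (9) and from (10) with $\lambda=\rho$. For (b), use Example 2 with $\lambda=\rho$ and $x_0$ the hub.

For (c), monotonicity in $r$ allows us to assume $r\ge C_0(h^{4/3}+(h/l)^3)$ with $C_0$ large. The term $h^2r^{-3/2}$ dominates $(h/l)^3/r$ exactly when $r\le l^6/h^2$. In that case $r\le\min\{\varepsilon,l^6/h^2\}\le2h$, and (12) applies.

Otherwise $l^6/h^2<r\le\varepsilon$. This forces $l^2\le2h$, so $\varepsilon\asymp(h/l)^2$ and $l$ is small. Put $\lambda=\rho r/\varepsilon$. Then $\lambda\ge cC_0h/l$ and $\lambda\ge cl^8/h^4$, which together give $\lambda^5\ge cl^4$. Hence $\lambda$ is admissible in Example 2, and (10) gives the share $c(h/l)^3/r$. ∎

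**Remark 2.** Part (a) identifies the smallest connectivity length that guarantees the best possible order. For $p>3/2$ it is $l\asymp\sqrt h$, the coupling proposed in [1]. For $p<3/2$ it is the shorter length $l\asymp h^{(2p+3)/(6p+3)}$.

**Remark 3.** For $h\asymp l^2$, the worst-case order is $l^2$ and the order guaranteed for most flights is $l^{8/3}$. The exponents fitted to the four experiments in [1] are $2.64$, $2.69$, $2.25$, and $2.00$. These experiments concern individual flights, so the agreement is suggestive but is not implied by our theorems.

## 5 Conclusion

A locally dense graph can attain the worst-case error $\varepsilon$, even for an open set of destinations from one hub. Among all flights, however, it can do so only for a share of order $\sqrt\varepsilon$. For smaller errors $r$, the sharp universal bound on the share is $S(r)$.

In particular, with $l\asymp\sqrt h$, a mean error $r$ is guaranteed by any layout with spacing $h\asymp r^{3/4}$. This takes $\mathcal O(r^{-3/2})$ vertices, compared with the $\mathcal O(r^{-2})$ suggested by the worst-case bound.

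We have not made the constants explicit. Also, while the $L^p$ orders are sharp for all smooth winds with a bending point, sharpness of the entire distribution bound was shown only for the wind (11). Whether it holds for a generic wind remains open.

## A Supplementary material

**Proof of Lemma 4.** (a) Replace the initial part of $\gamma_{xy}$ by $\gamma_{xz}$. The result is again a route, so it has no corner at $z$.

(b) Let $x\ne x'$ and $z\notin\{x,x'\}$, and suppose $\theta_x(z)=\theta_{x'}(z)$. By backward uniqueness for (1), one of the two routes is a terminal part of the other. By (a), $z$ then lies on the extremal through $(x',\theta_x(x'))$ or on the one through $(x,\theta_{x'}(x))$. These form a null set. If $\mu$ has no atoms, Fubini's theorem gives
$$(\mu\otimes\mu)\{(x,x'):\theta_x(z)=\theta_{x'}(z)\}=0$$
for almost every $z$, which is the claim.

(c) Fix $x$, write $(z,\theta)=\Phi_t(x,\theta_0)$, and let $\partial$ denote the derivative with respect to $\theta_0$. The $C^1$ map $(\theta_0,t)\mapsto z$ is singular exactly where $j=(e(\theta)^\perp)^T\partial z$ vanishes. We have
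$$\frac{dj}{dt}=\|\dot z\|\,\partial\theta-\dot\theta\,e(\theta)^T\partial z .$$
If $j$ and $dj/dt$ vanished together, $(\partial z,\partial\theta)$ would be parallel to $(\dot z,\dot\theta)$. This is impossible: the two vectors are independent at $t=0$ and are both transported by $\Phi_t'$.

The zeros of $j$ are therefore isolated in $t$, and the map is a local diffeomorphism outside a null set. So preimages of null sets are null. Given a null set in the plane, almost every extremal from $x$ spends zero time in it. As in (7), the exceptional initial angles reach only a null set of destinations. Integration with respect to $\mu$ completes the proof. ∎

**Bending points.** Write $w'=\lambda I+\omega J+M$, where $J$ is rotation by $\pi/2$ and $M$ is symmetric and trace-free. With $e=e(\varphi)$ and $v=w+e$, equation (1) gives
$$\det(\dot z,\ddot z)=\det(v,w'v)-(e^Tw'e^\perp)(1+w^Te).$$
If $M\ne0$ and $w\ne0$, this is a trigonometric polynomial in $\varphi$ of degree exactly three. Otherwise it equals $\omega(\|v\|^2+1+w^Te)$. Hence a point fails to be bending exactly when $\omega=0$ and at least one of $M,w$ vanishes there.

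If no interior point of $A$ is bending, then $w'$ is a multiple of the identity on $\{w\ne0\}$ and in the interior of $\{w=0\}$. By continuity, this holds on all of $A$, which forces $w(z)=\lambda z+b$ with constant $\lambda$ and $b$.

**Proof of Lemma 6.** We have $\mathcal E\le C\varepsilon$ by Theorem 3. By the Arzelà–Ascoli theorem, lower semicontinuity of $T$, and uniqueness of routes, $\xi$ converges to $\gamma_{xy}$ in the flight time parametrization as $\varepsilon\to0$. The convergence is uniform in $G$ and in $(x,y)\in X\times Y$. Thus $\xi$ stays in $U$, has the subpath claimed in (a), and remains in a fixed compact subset of $U\setminus X$ after first reaching $B$.

(a) Let $\varphi_0$ be the arrival heading of the route from $x$ to $z$. We have $d_x'(z)(w+e(\varphi))\le1$ for all $\varphi$, with equality at $\varphi_0$. Hence $\nabla d_x=e(\varphi_0)/(1+w^Te(\varphi_0))$. With $\varphi$ the heading along $\xi$, we obtain Weierstrass' excess formula
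$$\mathcal E=\int\big(f(\xi,\xi')-d_x'(\xi)\xi'\big)\,ds=\int f(\xi,\xi')\,\frac{1-\cos(\varphi-\varphi_0)}{1+w^Te(\varphi_0)}\,ds\ge c\int\|k\|^2\,ds .$$

(b) Since $\vartheta_x'n_x=0$, we have $|\frac d{ds}\vartheta_x(\xi)|\le C\|k\|$ between $z$ and $y$. By (a) and the Cauchy–Schwarz inequality, $|\vartheta_x(z)-\vartheta_x(y)|\le C\sqrt{\mathcal E}$. Now apply the Lipschitz map $\Phi_{d_x(z)}$ to the two initial states.

(c) The differential inequality follows from (8) and $\xi'=n_x+k$. On a straight piece parametrized over $[0,L]$, it reads $-(m^Tk)'\ge c-C\|k\|$. Multiplying by $s(L-s)$ and integrating by parts gives $cL^3\le CL\int\|k\|$. The Cauchy–Schwarz inequality then yields $\int\|k\|^2\ge cL^3$. ∎
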